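# When Do Heterogeneous Resources Act Like a Single Resource in General Lotto Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who holds several types of resources would like to summarize its position against an adversary by one effective budget ratio. In the multi-resource General Lotto game, this is possible under the weakest-link, best-shot, and weighted contribution winning rules, because each reproduces the payoff curve of the classic single-resource game. In this paper, we ask whether that curve is forced whenever the winning rule is deterministic, monotone, and scale-free. We prove that it is forced if one of the players has at most two resource types, and we characterize all value functions that arise in this case. The number two is sharp: we give an explicit counterexample with three types against twenty-two. With sufficiently many types, the curve can fail even if the rule only observes which player leads in each type. We then consider costly resources. If one player has at most two types, then some player earns nothing in every pure investment equilibrium. With many types, both can keep nearly one fifth of the prize in an arbitrarily accurate approximate equilibrium.

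## I. Introduction

Defending a system usually calls for several kinds of assets, such as software, hardware, and personnel. These assets may complement one another, substitute for one another, or be useful only against particular attacks. The rule that converts two opposing deployments into a winner can therefore be complicated, and a planner rarely knows it exactly. It is valuable to know which predictions do not depend on it.

The General Lotto game is a standard setting for such questions. With one resource type and budgets $X,Y$, the first player's equilibrium payoff is $L(Y/X)$ [2], where

$$
L(\alpha)=\begin{cases}1-\alpha/2,&\alpha\le 1,\\ 1/(2\alpha),&\alpha>1.\end{cases}
$$

Paarporn, Aghajan, and Marden [1] introduced a multi-resource version and solved it for two quite different winning rules. The weakest-link rule gives $L(\sum_t Y_t/X_t)$, and the weighted contribution rule gives $L(\sum_t b_tY_t/\sum_t a_tX_t)$. The rule changes the effective budget ratio, but it leaves the curve $L$ intact.

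In this paper, we ask whether a winning rule can change the curve at all. We only require that the rule is deterministic, that extra resources never hurt their owner, and that scaling both allocations by a common factor preserves the winner. The answer depends on the number of resource types.

### A. Contributions

For rules with these three properties, we establish the following.

- If one player has at most two types, then every rule yields the curve $L$, however many types the opponent has. We also determine exactly which effective budget ratios occur (Theorem III.1).
- There is an explicit rule with three types against twenty-two that does not yield $L$ (Theorem III.2).
- With many types, there are rules that only compare the players type by type and still depart from $L$ by a fixed margin (Theorem III.3).
- The equal-spending and zero-profit properties of the investment game in [1] hold in every pure equilibrium when one player has at most two types. Under the rules of Theorem III.3, both players earn substantial profits in an approximate equilibrium (Section IV).

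### B. Related works

The closest work is [1]. The curve $L$ also appears for targets on bipartite networks [4], and in recent bounds for defenders that route resources across attack types [3]. Related all-pay models have been solved for weakest-link and best-shot networks [5], and for the symmetric majority of three objects [6]. These papers fix an objective and construct strategies for it. Our proof that the curve is forced constructs no strategies.

We use the familiar correspondence between Lotto games and all-pay auctions through Lagrange multipliers [7]. In a two-player all-pay contest with scalar scores, some player earns zero; see Siegel [8]. This persists under sufficiently small noise [9], [10], whereas very noisy contests, such as the lottery contest, leave both players a profit. Lemma V.2 extends the zero-profit argument to two-dimensional allocations, where there need not be a lowest bid. Our counterexamples show that it fails in higher dimensions without any exogenous noise. The second one borrows two devices from complexity theory: amplification by recursive monotone formulas [11], and polynomials as sets with small overlaps [12].

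**Notation:** Inequalities between vectors are entrywise. For $x\in\mathbb R^n_{\ge0}$, we write $|x|$ for the sum of the entries and $\bar x=|x|/n$ for their average. The entrywise maximum is $x\vee x'$, the unit vectors are $e_i$, and the all-ones vector is $\mathbf 1$. We write $s_+=\max\{s,0\}$ and set $L(\infty)=0$.

## II. Problem formulation

### A. Multi-resource General Lotto game

Player $\mathcal X$ has $S$ resource types with budgets $X\in\mathbb R^S_{>0}$. Player $\mathcal Y$ has $T$ types with budgets $Y\in\mathbb R^T_{>0}$. The model of [1] is the case $S=T$.

The players compete over finitely many contests with values $v_c>0$ that sum to one. They independently choose random allocations $(x_c)$ and $(y_c)$, subject to $\mathbb E\sum_c x_c\le X$ and $\mathbb E\sum_c y_c\le Y$. Player $\mathcal X$ receives $\mathbb E\sum_c v_cW(x_c,y_c)$, and $\mathcal Y$ receives one minus this amount.

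**Definition 1.** A Borel winning rule $W:\mathbb R^S_{\ge0}\times\mathbb R^T_{\ge0}\to\{0,1\}$ is *regular* if it is nondecreasing in $x$, nonincreasing in $y$, and satisfies $W(\lambda x,\lambda y)=W(x,y)$ for all $\lambda>0$. It is a *comparison rule* if $S=T$ and $W$ is a nondecreasing function of the $T$ indicators $\mathbb 1\{x_t\ge y_t\}$.

Comparison rules are regular, and they include the weakest-link and best-shot rules. The weighted contribution rule is also regular.

Lemma V.1 shows that under a regular rule, the sup-inf and inf-sup payoffs of $\mathcal X$ agree and do not depend on the $v_c$. We call this number the *value* $V(X,Y)$. It is the equilibrium payoff whenever an equilibrium exists.

### B. The Lotto law

**Definition 2.** A regular rule obeys the *Lotto law* if, for every pair of budgets, there is an effective ratio $\alpha(X,Y)\in[0,\infty]$ such that

$$
V(\lambda X,Y)=L\big(\alpha(X,Y)/\lambda\big)\qquad\text{for all }\lambda>0.
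$$

Under such a rule, scaling up a portfolio has exactly the same effect as scaling up a single resource in the classic game.

## III. Results: The reach of the Lotto law

Our first result covers every regular rule in which one player has few types.

**Theorem III.1.** *Suppose $\min\{S,T\}\le2$.*

1. *Every regular rule obeys the Lotto law.*
2. *A function on $\mathbb R^S_{>0}\times\mathbb R^T_{>0}$ is the value of some regular rule if and only if it is identically $0$, identically $1$, or equal to $L\circ\alpha$, where $\alpha$ takes values in $(0,\infty)$ and the maps*
$$
Y\mapsto\alpha(X,Y),\qquad X\mapsto 1/\alpha(X,Y)
$$
*are concave and homogeneous of degree one.*

No continuity or convexity of the rule is assumed, and allocations may defeat one another in cycles. The bound on the number of types cannot be raised.

**Theorem III.2.** *There is a regular rule with $S=3$ and $T=22$ that does not obey the Lotto law.*

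This rule is a weakest-link rule with alternatives. Player $\mathcal X$ must stop every attack type, and each type can be stopped by any one of finitely many resource combinations. The violation that we prove for it is very small. Our third result gives a larger violation within a narrower class of rules, at the price of many more types.

**Theorem III.3.** *For every $\eta\in(0,1/50]$, there are $T$ and a comparison rule on $T$ types such that, for all budgets $X$ and $Y$,*

$$
V(X,\mathbf 1)\le\frac15+\eta+\frac{3}{10}\bar X,\qquad 1-V(\mathbf 1,Y)\le\frac15+\eta+\frac3{10}\bar Y. \tag{1}
$$

*This rule does not obey the Lotto law.*

To interpret (1), give one player the budget $\frac34\mathbf 1$ and the other the budget $\mathbf 1$. Whichever player is the poorer one, its value is at least $2/5-\eta$. Under the Lotto law, at least one of these two values would be at most $3/8$.

The proofs are given in Section V.

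## IV. Strategic investment under general winning rules

Following [1], suppose that the players first buy their budgets at positive unit prices $\kappa$ and $\sigma$. Their payoffs are

$$
U_{\mathcal X}=V(X,Y)-\kappa\cdot X,\qquad U_{\mathcal Y}=1-V(X,Y)-\sigma\cdot Y.
$$

A type with zero budget is deleted, which leaves a regular rule with fewer types.

**Corollary IV.1.**

1. *Suppose that the rule is regular and $\min\{S,T\}\le2$. In every pure equilibrium of the investment game,*
$$
\kappa\cdot X=\sigma\cdot Y=\min\{V,1-V\},\qquad U_{\mathcal X}=(2V-1)_+,\qquad U_{\mathcal Y}=(1-2V)_+.
$$
2. *Under the rule of Theorem III.3 with all prices equal to $3/(10T)$, the profile $(\mathbf 1,\mathbf 1)$ is a $2\eta$-equilibrium in which both players earn at least $1/5-\eta$.*

*Proof.* In part 1, the function $\lambda\mapsto L(\alpha/\lambda)-\lambda\,\kappa\cdot X$ is maximized at $\lambda=1$. The derivative of its first term there is $\min\{V,1-V\}$, including when $\alpha\in\{0,\infty\}$. The same argument applies to $\mathcal Y$.

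In part 2, (1) bounds the payoff from every deviation by $1/5+\eta$; by monotonicity, this includes budgets with zero entries. It also gives $|V(\mathbf 1,\mathbf 1)-1/2|\le\eta$, and each player spends $3/10$. ∎

For the weakest-link rule, the equilibrium in [1] has $\alpha=r=\sum_t\kappa_t/\sigma_t$. The stronger player therefore nets $1-\min\{r,1/r\}$. The amounts $1-r/2$ and $1-1/(2r)$ listed there are that player's winnings before costs.

## V. Analysis and derivations

Our approach has four parts.

- We approximate the game by finite games, in which multipliers turn budgets into prices (Lemma V.1).
- With two types, we show that one player makes no profit at these prices (Lemma V.2). This determines the payoff curve.
- We show that the Lotto law fails if both players make a profit in a sufficiently accurate approximate equilibrium (Lemma V.3).
- We construct two rules with such approximate equilibria.

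### A. Existence of the value

Let $V_n$ be the value of the single-contest game in which every entry of an allocation lies in the grid $\{0,1/n,2/n,\dots,n\}$. This game has a saddle point $(\mu_n,\nu_n)$ by the minimax theorem.

**Lemma V.1.** *Under a regular rule, the value exists, equals $\lim_n V_n$, and does not depend on the $v_c$. It is nondecreasing and concave in $X$, nonincreasing and convex in $Y$, and satisfies $V(\lambda X,\lambda Y)=V(X,Y)$.*

*Proof.* Consider one contest and a strategy with budget $B$. We modify its allocation in three steps:

1. Replace it by $0$ if some entry exceeds $n$.
2. Round each entry up to the grid.
3. Replace it by $0$ with probability $1/(1+n\min_tB_t)$.

The result is a grid strategy with budget $B$. By monotonicity and Markov's inequality, its winning probability against any allocation has dropped by at most

$$
\epsilon_n(B)=\frac{|B|}{n}+\frac1{1+n\min_tB_t}. \tag{2}
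$$

Hence $\mu_n$ guarantees at least $V_n-\epsilon_n(Y)$ in the unrestricted game, and $\nu_n$ concedes at most $V_n+\epsilon_n(X)$. The value thus exists and equals $\lim_nV_n$.

With several contests, a player can draw $x$ from a single-contest strategy and send $v_cx$ to contest $c$. An opposing strategy $(y_c)$ then performs exactly like the feasible single-contest strategy that plays $y_c/v_c$ with probability $v_c$. Both players' guarantees therefore carry over. The remaining claims follow by mixing and rescaling strategies. ∎

From now on there is one contest. Given measures $\mu$ and $\nu$ on the allocations of $\mathcal X$ and $\mathcal Y$, we write

$$
\pi_{\mathcal X}(x)=\nu\{y:W(x,y)=1\},\qquad \pi_{\mathcal Y}(y)=\mu\{x:W(x,y)=0\}.
$$

All three proofs concern bounds of the form

$$
\pi_{\mathcal X}(x)\le u+\kappa\cdot x,\qquad \pi_{\mathcal Y}(y)\le u'+\sigma\cdot y, \tag{3}
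$$

with $\kappa,\sigma\ge0$. Here $u$ and $u'$ bound the players' profits at the prices $\kappa$ and $\sigma$.

### B. Proof of Theorem III.1

**Lemma V.2.** *Suppose that the rule is regular and $\min\{S,T\}\le2$. At every pair of budgets, at least one of the following holds:*

- *$V(sX,Y)\le sV(X,Y)$ for all $s>0$;*
- *$1-V(X,sY)\le s\,(1-V(X,Y))$ for all $s>0$.*

*Proof.* By exchanging the players and adding an ignored type if necessary, we may take $S=2$. Apply linear programming duality to each player's best-response problem at $(\mu_n,\nu_n)$. We obtain (3) on the grid, with equality on the respective supports, and with

$$
V_n=u+\kappa\cdot X,\qquad 1-V_n=u'+\sigma\cdot Y.
$$

The zero allocation shows that $u,u'\ge0$. We claim that $u>0$ implies $u'=0$.

List the minimal elements of the support of $\mu_n$ as $x^1,\dots,x^k$, with increasing first entries. Their second entries are then decreasing. Let $A_i=\{y:W(x^i,y)=1\}$. The grid point $x^i\vee x^{i+1}$ defeats all of $A_i\cup A_{i+1}$, so

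$$
\nu_n(A_i\setminus A_{i+1})\le\pi_{\mathcal X}(x^i\vee x^{i+1})-\pi_{\mathcal X}(x^{i+1})\le\kappa_2(x^i_2-x^{i+1}_2).
$$

These bounds telescope, which gives

$$
\nu_n\Big(\bigcap_iA_i\Big)\ge\nu_n(A_1)-\sum_{i<k}\nu_n(A_i\setminus A_{i+1})\ge u+\kappa\cdot x^1-\kappa_2x_2^1\ge u.
$$

If $u>0$, then some $y$ in the support of $\nu_n$ loses to every $x^i$, and hence to the entire support of $\mu_n$. For this $y$ we have $0=\pi_{\mathcal Y}(y)=u'+\sigma\cdot y$. This proves the claim.

Consequently, $u=0$ for infinitely many $n$, or $u'=0$ for infinitely many $n$. In the first case, (2) and (3) give

$$
V(sX,Y)\le s\,\kappa\cdot X+\epsilon_n(sX)=sV_n+\epsilon_n(sX),
$$

and we let $n\to\infty$. The second case is symmetric. ∎

*Proof of Theorem III.1, part 1.* The function $f(\lambda)=V(\lambda X,Y)$ is concave, and so it is continuous on $(0,\infty)$. If $f\equiv0$ or $f\equiv1$, take $\alpha=\infty$ or $\alpha=0$, respectively. Otherwise,

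$$
a=\sup_\lambda f(\lambda)/\lambda\quad\text{and}\quad b=\sup_\lambda\lambda(1-f(\lambda))
$$

are positive. By Lemma V.2 at the budgets $(\lambda X,Y)$, the relatively closed sets

$$
I=\{\lambda:f(\lambda)=a\lambda\},\qquad J=\{\lambda:f(\lambda)=1-b/\lambda\}
$$

cover $(0,\infty)$. Since $0\le f\le1$, all small $\lambda$ lie only in $I$ and all large $\lambda$ lie only in $J$. In particular, $a$ and $b$ are finite. By connectedness, there is some $\lambda_0\in I\cap J$.

We have $a\lambda+b/\lambda\ge1$ for all $\lambda$, with equality on $I\cap J$. Thus $\lambda_0$ is the unique minimizer of $a\lambda+b/\lambda$, and $a\lambda_0=b/\lambda_0=1/2$. As $I\cap J=\{\lambda_0\}$, connectedness gives $(0,\lambda_0)\subset I$ and $(\lambda_0,\infty)\subset J$. This says that $f(\lambda)=L(\lambda_0/\lambda)$. ∎

*Proof of Theorem III.1, part 2.* For a regular rule, $\alpha=L^{-1}(V)$ is monotone in each argument. By part 1, it is homogeneous of degree $-1$ in $X$ and of degree $1$ in $Y$. Any two positive budget vectors are within a constant factor of each other. Hence $\alpha\equiv0$, $\alpha\equiv\infty$, or $\alpha$ is everywhere positive and finite.

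In the last case, on any given segment of budgets and for small enough $\lambda$,

$$
\alpha(X,Y)=\tfrac2\lambda\big(1-V(X,\lambda Y)\big),\qquad 1/\alpha(X,Y)=\tfrac2\lambda V(\lambda X,Y).
$$

Both concavity claims now follow from Lemma V.1.

Conversely, constant rules give the values $0$ and $1$. Let $\alpha$ be as in the theorem. Set $W(x,y)=1$ if and only if $x>0$ and $\alpha(x,y')<1$ for some $y'>y$. Positive concave functions on an open orthant are continuous and nondecreasing. It follows that $\{W=1\}$ is relatively open and that $W$ is regular.

Let $U$ be uniform on $[0,2]$, let $\epsilon>0$, and abbreviate $\alpha=\alpha(X,Y)$. If $\mathcal X$ plays $UX$, it loses to $y$ only when $U\le\alpha(X,y+\epsilon Y)$. By Jensen's inequality, this has probability at most $(1+\epsilon)\alpha/2$ against any feasible strategy. If $\mathcal Y$ plays $UY$, it loses to $x$ only when $U\le1/\alpha(x+\epsilon X,Y)$, and the same argument applies. Therefore

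$$
1-\alpha/2\le V\le1/(2\alpha).
$$

If $\alpha>1$, player $\mathcal X$ can use the budget $\alpha X$ with probability $1/\alpha$ and allocate nothing otherwise. This secures $1/(2\alpha)$. If $\alpha<1$, player $\mathcal Y$ similarly secures $\alpha/2$. Hence $V=L(\alpha)$. ∎

### C. A test for the Lotto law

**Lemma V.3.** *Let $\mu,\nu$ be finite measures with total masses $\|\mu\|,\|\nu\|$ and with finite, strictly positive mean vectors. Suppose that (3) holds for all $x,y$, with $0\le u<\|\nu\|$ and $0\le u'<\|\mu\|$. If the rule obeys the Lotto law, then*

$$
\Delta:=\int(u+\kappa\cdot x-\pi_{\mathcal X})\,d\mu+\int(u'+\sigma\cdot y-\pi_{\mathcal Y})\,d\nu\ \ge\ uu'.
$$

*Proof.* Divide $(\nu,u,\kappa)$ by $\|\nu\|$ and $(\mu,u',\sigma)$ by $\|\mu\|$. This divides both sides by $\|\mu\|\|\nu\|$, so we may assume that $\mu$ and $\nu$ are probability measures. Let $X,Y$ be their means, and put $m=\kappa\cdot X$ and $m'=\sigma\cdot Y$. Then $\Delta=u+u'+m+m'-1$.

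By (3), $L(\alpha/\lambda)\le u+\lambda m$ and $1-L(\lambda\alpha)\le u'+\lambda m'$ for all $\lambda>0$. Letting $\lambda\to0$ shows that $0<\alpha<\infty$. Since $L(t)\ge1-t/2$ and $1-L(t)=L(1/t)$, we obtain

$$
1-u\le\lambda m+\frac{\alpha}{2\lambda},\qquad 1-u'\le\lambda m'+\frac1{2\alpha\lambda}.
$$

Minimize each right-hand side over $\lambda$ and multiply. This yields $(1-u)(1-u')\le2\sqrt{mm'}\le m+m'$, which is the claim. ∎

### D. Proof of Theorem III.2

Each type $j$ of $\mathcal Y$ will have a finite set $K_j\subset\mathbb R^3_{\ge0}$ of *counters*. We use the regular rule

$$
W(x,y)=\mathbb 1\{\text{for every }j\text{ there is }k\in K_j\text{ with }x\ge y_jk\}.
$$

The indices of $\mathcal X$'s three types are read modulo $3$. Define three disjoint sets of six points each,

$$
Z_i=\{8e_i+\theta:\theta\in\mathbb Z^3_{\ge0},\ |\theta|=2\}.
$$

For each of the 18 pairs $(i,z)$ with $z\in Z_{i+1}$, let

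$$
M_{i,z}=(Z_{i+1}\setminus\{z\})\cup Z_{i+2}\cup\{11e_{i+1}\}.
$$

Let $\chi(c)$ count the pairs $(i,z)$ such that $c\ge k$ for some $k\in M_{i,z}$. Lemma A.1 in the Appendix shows that $\chi(c)\le|c|+1$. This finite configuration is what defeats the telescoping argument of Lemma V.2. The rest of the construction makes it compatible with scale invariance.

Throughout, $\varepsilon>0$ is sufficiently small. Set

$$
\delta=\varepsilon^2,\quad p=2-13\varepsilon,\quad q=\frac{p}{p-1+17\delta},\quad q'=q+\varepsilon,\quad\beta=\frac{1-\varepsilon}{p}.
$$

Then $q=2+13\varepsilon+O(\varepsilon^2)$ and $\beta+1/q<1$.

The table lists the 22 types of $\mathcal Y$. The measure $\nu$ is supported on the allocations $we_j$, and the last column gives its density in the level $w$.

| Type $j$ | Counters $K_j$ | Price $\sigma_j$ | Density of $\nu$ |
|---|---|---|---|
| $A_i$ (3 types) | $e_i,\ qe_{i+1},\ \beta e_{i+2}$ | $1$ | $1$ on $[1-\varepsilon,p]$ |
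| $B$ | $e_1,e_2,e_3$ | $\frac{3-34\delta}{q}$ | $1-\frac{6\varepsilon}{q-p}-\frac1q\mathbb 1\{w\ge(1-\varepsilon)q\}$ on $[p,q]$ |
| $D_{i,z}$ (18 types) | $\{e_i\}\cup\frac\varepsilon pM_{i,z}$ | $\frac{1-11\delta}{q}$ | $\frac{\varepsilon}{q-p}$ on $[p,q]$ |

The density for $B$ is positive because $6/26+1/2<1$. We call the counters in $\frac\varepsilon pM_{i,z}$ *small* and all other counters *large*. Player $\mathcal X$ has prices $\kappa=\mathbf 1$.

The measure $\mu$ has an atom of mass $\delta$ at each of the 18 points $(\varepsilon q'/p)z$ with $z\in Z_1\cup Z_2\cup Z_3$. In addition, it places on each coordinate axis the measure with the continuous distribution function

$$
F(s)=\begin{cases}(s-1)_+,&s\le p,\\ s/q-17\delta,&p\le s\le q,\\ 1-17\delta,&s\ge q.\end{cases}
$$

We will use that $F(s)\le(s-1)_+$ for all $s$, and that

$$
F(s)\le\min\{s/q,1\}-17\delta\quad\text{for }s\ge1,\ \text{with equality for }s\ge p. \tag{4}
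$$

**Lemma V.4.** *We have $\pi_{\mathcal X}(x)\le\varepsilon+|x|$ for all $x$. The $\mu$-integral of the slack is $O(\varepsilon^2\delta)$.*

*Proof.* Let $G(s)$ be the $\nu$-mass that $se_i$ defeats through large counters. By symmetry, it does not depend on $i$. Its derivative is made up as follows.

- Type $A_{i+1}$ contributes $1/\beta>1$ on $[\beta(1-\varepsilon),1-\varepsilon]$, for a total mass of $1-12\varepsilon$.
- Type $A_i$ contributes $1$ on $[1-\varepsilon,p]$.
- Types $B$, $A_{i-1}$, and the six $D_{i,z}$ together contribute $1$ on $[p,q]$.
- Beyond $q$, only $A_{i-1}$ contributes, and it contributes at most $1/q$.

Thus $G(s)\le s-11\varepsilon$ whenever $G(s)>0$, with equality on $[1,q]$. Every large counter lies on an axis. Each $D$-type has mass $\varepsilon$ and levels at least $p$. Hence

$$
\pi_{\mathcal X}(x)\le\sum_iG(x_i)+\varepsilon\,\chi(x/\varepsilon).
$$

**Case 1:** No $G(x_i)$ is positive. The claimed bound follows from Lemma A.1.

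**Case 2:** At least two are positive. Then $\pi_{\mathcal X}(x)-|x|\le(18-22)\varepsilon$.

**Case 3:** Only $G(x_i)$ is positive. If $\chi(x/\varepsilon)\le12$, then $\pi_{\mathcal X}(x)-|x|\le(12-11)\varepsilon$. Otherwise some pair with first index $i$ is counted, which forces $x_l\ge8\varepsilon$ for some $l\ne i$. Then $\pi_{\mathcal X}(x)-|x|\le(18-11-8)\varepsilon$.

It remains to bound the slack. A point $se_i$ with $s\in[1,q]$ defeats the mass $G(s)=s-11\varepsilon$. It also defeats all twelve types $D_{l,z}$ with $l\ne i$, since $M_{l,z}$ contains $10e_i$ or $11e_i$. Its slack is therefore zero.

Each $z\in Z_1\cup Z_2\cup Z_3$ belongs to eleven of the sets $M_{i,z'}$. Its atom defeats those eleven types at all levels up to $q'$, and it costs $10\varepsilon+O(\varepsilon^2)$. Its slack is thus $O(\varepsilon^2)$, and the atoms have total mass $18\delta$. ∎

**Lemma V.5.** *We have $\pi_{\mathcal Y}(y)\le\delta+\sigma\cdot y$ for all $y$. The $\nu$-integral of the slack is $O(\varepsilon^2\delta)$.*

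*Proof.* Let $C_j(w)=\{x:W(x,we_j)=0\}$ and $\Pi_j(w)=\mu(C_j(w))-\sigma_jw$. We first prove two claims.

- (a) $\Pi_j(w)\le\delta$.
- (b) If $\Pi_j(w)>0$, then $C_j(w)$ contains the seven atoms indexed by $Z_i\cup\{z\}$, for some $i$ and some $z\in Z_{i+1}$.

**Low levels.** If $w\le1/3$, then $C_j(w)$ contains none of the continuous part of $\mu$. For $\varepsilon\le w\le1/3$, this gives $\Pi_j(w)\le18\delta-\sigma_jw<0$. For $w<\varepsilon$, the set contains no atom either. Indeed, every type has a counter of length less than $3$ on every axis, and every atom has an entry of at least $8\varepsilon$.

We may therefore assume $w>1/3$. Types $A_i$ and $B$ then defeat all atoms, so (b) holds for them.

**Type $A_i$.** Here

$$
\Pi_j(w)=F(w)+F(\beta w)+F(qw)+18\delta-w.
$$

This is negative if $qw\le1$. Otherwise, (4) gives $F(qw)\le\min\{w,1\}-17\delta$. We also have $F(w)+F(\beta w)\le(w-1)_+$: equality holds for $w\le p$, and beyond $p$ the left side has slope at most $1/q+\beta<1$. Adding the two bounds gives (a), with equality on $[1-\varepsilon,p]$.

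**Type $B$.** Here $\Pi_j(w)=3F(w)+18\delta-\sigma_jw$, which is negative for $w\le1$. For $w\ge1$, (4) gives (a). On $[p,q]$ we have $\Pi_j(w)=\delta-34\delta(1-w/q)$.

**Type $D_{i,z}$.** If $w\ge7$, the cost exceeds $\|\mu\|=3-33\delta$. If $w<7$, the only continuous mass in $C_j(w)$ is the amount $F(w)$ on axis $i$. For $w\le1.9$, it follows that

$$
\Pi_j(w)\le(w-1)_++18\delta-\sigma_jw<0.
$$

For $q'<w<7$, it follows that

$$
\Pi_j(w)\le1+\delta-(1-11\delta)(1+\varepsilon/q)<0.
$$

Now let $1.9<w\le q'$. The atom indexed by $z'$ defeats $we_j$ exactly when $z'\ge(w/q')k$ for some $k\in M_{i,z}$. We have $10/11<w/q'\le1$, and the entries of $k$ are integers no larger than $11$. The condition is thus equivalent to $z'\ge k$. Since $|z'|=10\le|k|$, it means $z'=k$.

So $C_j(w)$ contains exactly the atoms indexed by $Z_i\cup\{z\}$, which proves (b). Moreover, $\Pi_j(w)=F(w)+7\delta-\sigma_jw$, and (4) gives (a). On $[p,q]$ we have $\Pi_j(w)=\delta-11\delta(1-w/q)$.

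**General allocations.** An allocation $y$ defeats the set $\bigcup_jC_j(y_j)$. Deleting the types with $\Pi_j(y_j)\le0$ cannot lower $\pi_{\mathcal Y}(y)-\sigma\cdot y$. If no type remains, this quantity is zero.

Suppose that $n\ge1$ types remain. Any two of the seven-atom sets in (b) intersect, because any two indices modulo $3$ are equal or consecutive. Each set after the first therefore overlaps the first in mass at least $\delta$. By (a),

$$
\pi_{\mathcal Y}(y)-\sigma\cdot y\le n\delta-(n-1)\delta=\delta.
$$

On the support of $\nu$, the slack is zero for the $A$-types. It is $O(\varepsilon\delta)$ for the other types, whose total mass is $O(\varepsilon)$. ∎

*Proof of Theorem III.2.* Lemmas V.4 and V.5 give (3) with $u=\varepsilon$, $u'=\delta$, and $\Delta=O(\varepsilon^2\delta)$. Both measures have mass $3+O(\varepsilon)$ and strictly positive mean vectors. For small $\varepsilon$ we have $\Delta<uu'$, so Lemma V.3 rules out the Lotto law. ∎

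### E. Proof of Theorem III.3

We need two technical results, whose proofs are in the Appendix. The first says that type-by-type comparisons within a large block of types can measure the ratio of the players' totals.

**Lemma V.6.** *For each $\gamma\in(0,1)$ there is a finite set $\Lambda\subset(0,\infty)$, closed under reciprocals and with $\min\Lambda\le\gamma$, that has the following property. For each $\tau\in(0,1)$, there are an integer $n$, a random vector $\xi\in\mathbb R^n_{\ge0}$ with mean $\mathbf 1$, and a nondecreasing $\Lambda$-valued function $R(x,y)$ of the indicators $\mathbb 1\{x_t\ge y_t\}$, such that for all $x,y\in\mathbb R^n_{\ge0}$,*

$$
\mathbb P\big[R(x,\xi)>(1+\gamma)\bar x+\gamma\big]\le\tau,\qquad\mathbb P\big[1/R(\xi,y)>(1+\gamma)\bar y+\gamma\big]\le\tau.
$$

The second concerns the continuous distribution function

$$
H(z)=\begin{cases}\big(\frac45-\frac3{10z}\big)_+,&0<z\le1,\\[2pt] \min\big\{\frac15+\frac{3z}{10},\,1\big\},&z\ge1.\end{cases}
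$$

Note that $H(z)+H(1/z)=1$, and that $H(z)=0$ for $z\le3/8$.

**Lemma V.7.** *For any finite family of positive numbers $z_i$,*

$$
1-\prod_i(1-H(z_i))\le\frac15+\frac3{10}\sum_iz_i.
$$

*Proof of Theorem III.3.* **The rule.** Let $\gamma=\eta/6$, and take $\Lambda$ from Lemma V.6. Choose an integer $m\ge448\max\Lambda/\gamma$. Then choose a prime $P>m$ so large that

$$
2\,(\#\Lambda)^{mP^2}e^{-2\gamma^2P^3}<1. \tag{5}
$$

Finally, take $n,\xi,R$ from Lemma V.6 with $\tau=\gamma/(mP)$.

A *cell* is a triple $(s,a,b)\in\{1,\dots,m\}\times\mathbb F_P\times\mathbb F_P$. Each cell carries its own block of $n$ types, so $T=mP^2n$. A *table* is a map $\rho$ from the cells to $\Lambda$. Applying $R$ to every block turns a pair of allocations into a table.

Let $i$ and $j$ range over the $P^3$ polynomials of degree at most two over $\mathbb F_P$, and put

$$
g_{ij}(\rho)=\prod_{s=1}^m\rho\big(s,i(s),j(s)\big)^{1/m}.
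$$

Given constants $c_{ij}>0$, player $\mathcal X$ wins if and only if the resulting table satisfies the following condition:

$$
\text{there is an }i\text{ such that }g_{ij}(\rho)\ge c_{ij}\text{ for all }j.
$$

This is a comparison rule.

**The constants.** Let $\Phi(\rho)$ be the fraction of $j$ for which some $i$ has $g_{ij}(\rho)\ge c_{ij}$. Let $\Psi(\rho)$ be the fraction of $i$ for which some $j$ has $g_{ij}(\rho)\ge1/c_{ij}$.

Draw the $c_{ij}$ independently from $H$, so that the $1/c_{ij}$ also have law $H$. For a fixed table, each of $\Phi$ and $\Psi$ is an average of $P^3$ independent indicators. By Hoeffding's inequality and (5), we can fix the $c_{ij}$ so that

$$
\Phi(\rho)\le\mathbb E\Phi(\rho)+\gamma,\qquad\Psi(\rho)\le\mathbb E\Psi(\rho)+\gamma\qquad\text{for every table }\rho. \tag{6}
$$

The expectations refer to the random draw. The rule itself is now deterministic.

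**The strategies.** Player $\mathcal X$ picks $i$ uniformly and places a copy of $\xi$ in each cell $(s,i(s),b)$. Player $\mathcal Y$ picks $j$ uniformly and places a copy of $\xi$ in each cell $(s,a,j(s))$. Both allocate zero elsewhere, so both have mean $\mathbf 1/P$.

**The bound for $\mathcal X$.** Fix any allocation $x$, and let $\bar x(s,a,b)$ be its average on a cell. Let $\rho(s,a,b)$ be the largest element of $\Lambda$ that is at most $(1+\gamma)\bar x(s,a,b)+\gamma$.

With probability at least $1-\gamma$, the realized table is at most $\rho$ on all $mP$ cells that $\mathcal Y$ occupies. On this event, $\mathcal X$ can win only if some $i$ has $g_{ij}(\rho)\ge c_{ij}$ for the chosen $j$. By (6),

$$
\pi_{\mathcal X}(x)\le2\gamma+\frac1{P^3}\sum_j\phi_j,\qquad\text{where }\ \phi_j=1-\prod_i\big(1-H(g_{ij}(\rho))\big). \tag{7}
$$

Put $w_j=\frac1m\sum_{s,a}\bar x(s,a,j(s))$, and let $I$ be a set of at most eight polynomials. Distinct polynomials agree at no more than two points. So there are at most $2\binom82=56$ values of $s$ at which two members of $I$ agree. Bounding geometric means by arithmetic means gives

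$$
\sum_{i\in I}g_{ij}(\rho)\le(1+\gamma)w_j+8\gamma+\frac{8\cdot56\max\Lambda}{m}\le(1+\gamma)w_j+9\gamma.
$$

Only indices with $g_{ij}(\rho)>3/8$ affect $\phi_j$. If there are at most eight of them, Lemma V.7 yields

$$
\phi_j\le\tfrac15+\tfrac3{10}\big((1+\gamma)w_j+9\gamma\big).
$$

If there are more, then eight of them have sum greater than $3$. The right side then exceeds $1$, and the same inequality holds.

Considering $w_j\le3$ and $w_j>3$ separately, we conclude that $\phi_j\le\frac15+\frac3{10}w_j+4\gamma$. The average of $w_j$ over $j$ is $P\bar x$. Thus (7) becomes

$$
\pi_{\mathcal X}(x)\le\tfrac15+\eta+\tfrac3{10}P\bar x.
$$

**The bound for $\mathcal Y$.** When $\mathcal X$ has chosen $i$, it loses only if the realized table $\rho$ satisfies $g_{ij}(1/\rho)>1/c_{ij}$ for some $j$. Repeat the argument with the reciprocal table, the second bound of Lemma V.6, and $\Psi$ in place of $\Phi$. This gives $\pi_{\mathcal Y}(y)\le\frac15+\eta+\frac3{10}P\bar y$ for all $y$.

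**Conclusion.** Scaling both strategies by $P$ proves (1). In Lemma V.3 we then have $u=u'=1/5+\eta$ and $\Delta=2\eta\le1/25<uu'$. The Lotto law therefore fails. ∎

## VI. Conclusion

We studied when a portfolio of heterogeneous resources behaves like a single budget. Under deterministic, monotone, and scale-free rules, it always does if one side has at most two types. It need not do so with three types against twenty-two, or under comparison rules with many types.

Two questions are not settled here. The first is the least common number of types $S=T$ at which the Lotto law can fail, which our results place between $3$ and $22$. The second is whether it holds for all majority rules.

## References

[1] K. Paarporn, A. Aghajan, and J. R. Marden, "Allocation of heterogeneous resources in General Lotto games," arXiv:2505.02860, 2025.

[2] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, 2008.

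[3] F. Shojaeighadikolaei and K. Paarporn, "Networked multi-resource defense capabilities in a General Lotto game," arXiv:2608.28732, 2026.

[4] A. Aghajan, K. Paarporn, and J. R. Marden, "The defense of networked targets in General Lotto games," arXiv:2306.06485, 2023.

[5] D. Kovenock and B. Roberson, "The optimal defense of networks of targets," *Economic Inquiry*, vol. 56, 2018.

[6] B. Szentes and R. W. Rosenthal, "Three-object two-bidder simultaneous auctions: chopsticks and tetrahedra," *Games and Economic Behavior*, vol. 44, 2003.

[7] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[8] R. Siegel, "All-pay contests," *Econometrica*, vol. 77, 2009.

[9] J. Alcalde and M. Dahm, "Rent seeking and rent dissipation: a neutrality result," *Journal of Public Economics*, vol. 94, 2010.

[10] C. Ewerhart, "Contests with small noise and the robustness of the all-pay auction," *Games and Economic Behavior*, vol. 105, 2017.

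[11] L. G. Valiant, "Short monotone formulae for the majority function," *Journal of Algorithms*, vol. 5, 1984.

[12] N. Nisan and A. Wigderson, "Hardness vs randomness," *Journal of Computer and System Sciences*, vol. 49, 1994.

## Appendix

### A. Technical result for Theorem III.2

**Lemma A.1.** *For all $c\in\mathbb R^3_{\ge0}$, we have $\chi(c)\le|c|+1$.*

*Proof.* Call $l$ *active* if $c\ge z$ for some $z\in Z_l$. In that case $c_l\ge8$. Since $11e_l\ge10e_l\in Z_l$, a pair $(i,z)$ can be counted only if $i+1$ or $i+2$ is active. If no index is active, then $\chi(c)=0$.

Suppose that only $l$ is active. Then $|c|\ge10$ and $\chi(c)\le12$, so we may assume $|c|<11$. The entrywise maximum of two distinct points of $Z_l$ has sum at least $11$. Hence $c$ dominates exactly one $z\in Z_l$, and it does not dominate $11e_l$. The pair $(l-1,z)$ is not counted, and so $\chi(c)\le11$.

Suppose that at least two indices are active, say $l-1$ and $l$. Then $|c|\ge16$ and $\chi(c)\le18$, so we may assume $|c|<17$. The entrywise integer part of $c$ is then $8e_{l-1}+8e_l$. The pair $(l-1,\,8e_l+2e_{l-1})$ is not counted, and so $\chi(c)\le17$. ∎

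### B. Proof of Lemma V.6

Let $g=\sqrt{1+\gamma}$ and $\Lambda=\{g^l:l\in\mathbb Z,\ |l|\le l_0\}$, where $g^{-l_0}\le\gamma$. For $c\in\Lambda$, put

$$
d=\frac{\ln c}{k},\qquad a=1-d-4\zeta,\qquad b=1+d-4\zeta.
$$

As $k\to\infty$, we have $(1-d)^k\to1/c$ and $(1+d)^k\to c$. Choose $k$ large, and then $\zeta\in(0,\tau/\#\Lambda)$ small, so that for every $c\in\Lambda$,

$$
a,b>0,\qquad a^k>\frac1{gc},\qquad b^k>\frac cg.
$$

Let the types be the $n=N^k$ leaves of an $N$-ary tree of height $k$, where $N\ge\zeta^{-3}$. Label the edges with independent variables that are uniform on $[0,2]$. Let $\xi_t$ be the product of the labels on the path from the root to leaf $t$. Then $\mathbb E\xi=\mathbf 1$.

For each $c$, define a nondecreasing Boolean function $f_c$ recursively. A leaf outputs $\mathbb 1\{x_t\ge y_t\}$. An internal node outputs $1$ if and only if at least a fraction $(1+d)/2$ of its children do.

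We claim that on a tree of height $h$, for all $s>0$ and all $x,y$,

$$
\bar y\le a^hs\ \Rightarrow\ \mathbb P[f_c(s\xi,y)=0]\le\zeta,\qquad\quad\bar x<b^hs\ \Rightarrow\ \mathbb P[f_c(x,s\xi)=1]\le\zeta.
$$

Both statements are immediate for $h=0$. Assume them for $h$, and suppose that $\bar y\le a^{h+1}s$ on a tree of height $h+1$. Let $U_i$ be the label leading to child $i$ of the root, and let $\bar y_i$ be the average of $y$ below that child. The child outputs $0$ with probability at most

$$
\zeta+\mathbb P[a^hsU_i<\bar y_i]\le\zeta+\frac{\bar y_i}{2a^hs}.
$$

The expected fraction of zeros is thus at most $\zeta+a/2=(1-d)/2-\zeta$. The children are independent. By Chebyshev's inequality, the root outputs $0$ with probability at most $1/(4N\zeta^2)\le\zeta$.

For the second statement, the same computation bounds the expected fraction of ones by $\zeta+b/2=(1+d)/2-\zeta$. Chebyshev's inequality again completes the induction.

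Let $R$ be the largest $c\in\Lambda$ with $f_c=1$, or $\min\Lambda$ if there is none. Apply the claim with $h=k$ and $s=1$, and take a union bound over $\Lambda$. Each of the following holds with probability at least $1-\tau$.

- We have $f_c(x,\xi)=0$ for all $c\ge g\bar x$. Hence $R(x,\xi)\le\max\{g\bar x,\gamma\}$.
- We have $f_c(\xi,y)=1$ whenever $1/c\ge g\bar y$. Then $1/R(\xi,y)$ is at most the least element of $\Lambda$ that is at least $g\bar y$, and it is below $g\bar y$ if no such element exists. Hence $1/R(\xi,y)\le\max\{g^2\bar y,\gamma\}$. ∎

### C. Proof of Lemma V.7

Put $\ell(s)=\frac45-\frac{3s}{10}$. We must show that $\prod_i(1-H(z_i))\ge\ell(\sum_iz_i)$. The definition of $H$ and the AM-GM inequality give

$$
H(z)\le\tfrac15+\tfrac{3z}{10},\qquad H(z)\le\tfrac{8z}{15},\qquad H(z)\le\tfrac{3z}{10}\ \text{ for }z\le\tfrac25.
$$

The empty family is trivial, and the first bound settles families of size one.

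Suppose that the inequality holds for a family with sum $s$. It remains true after adding a number $z$, provided that $\ell(s)H(z)\le3z/10$. This proviso holds when $z\le2/5$. It also holds when $s\ge4/5$, because $\frac{14}{25}\cdot\frac8{15}<\frac3{10}$.

By adding the numbers in decreasing order, it therefore suffices to treat two numbers $z_1,z_2\in(2/5,4/5)$. On this interval, $1-H(z)=\frac15+\frac3{10z}$ is log-convex, so we may replace both numbers by their average $z$. The AM-GM inequality then gives

$$
\Big(\frac15+\frac3{10z}\Big)^2+\frac{3z}5=\frac1{25}+\Big(\frac3{25z}+\frac z5\Big)+\Big(\frac9{100z^2}+\frac z5+\frac z5\Big)\ge0.04+2\sqrt{0.024}+3\sqrt[3]{0.0036}>\frac45,
$$

which is the required inequality. ∎
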